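\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\SetKwInput{KwKey}{Key}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Pseudorandom Unitaries with a Constant Number of Gates per Qubit}
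\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic circuit cost of quantum pseudorandomness, assuming that standard low-complexity pseudorandom generators resist quantum attacks:
\begin{itemize}
\item Linear-size pseudorandom functions from $n$ bits to $n$ bits that are secure against superposition queries exist if and only if linear-size length-doubling post-quantum generators exist. Given such generators, the linear $T$-count lower bound of Grewal, Iyer, Kretschmer, and Liang for pseudorandom states is tight.
\item The same generators give $n$-qubit pseudorandom unitaries with $O(n)$ Clifford+$T$ gates in total. Security holds against queries to $U$, $U^\dagger$, $U^{\mathsf T}$, and $\overline U$.
\item Local generators with polynomial stretch, such as Goldreich's, give such unitaries with no ancillas, depth $O(\log n)$, and $O(1)$ gates on each qubit. All three bounds are optimal. Under this assumption, this proves the pseudorandom half of the strong fast scrambling conjecture.
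\item The classical route to linear size, which runs a cryptographic primitive only on a short hash of the input, has no black-box quantum analogue.
\end{itemize}
Our main tool is a domain extension theorem. Hashing the input of a random function becomes secure against quantum queries once the function's output is used as the key of a second hash.
\end{abstract}

\newpage

\section{Introduction}

A basic question in quantum complexity is how simple a circuit can be while still looking Haar-random to every efficient observer. Ji, Liu, and Song \cite{JLS18} formalized this through \emph{pseudorandom states} and \emph{pseudorandom unitaries} (PRUs), both of which are now known to follow from post-quantum one-way functions \cite{JLS18,MPSY24,MH25}. The cost of these objects limits what can be efficiently learned or tested, and it measures how quickly a physical system can scramble information.

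Grewal, Iyer, Kretschmer, and Liang \cite{GIKL24} used Bell difference sampling to show that $n$-qubit pseudorandom states require $n$ $T$-gates. They pointed out that this is tight up to a constant factor if there are linear-time pseudorandom functions (PRFs) that withstand quantum queries. They also suggested that the classical linear-size PRFs of \cite{IKOS08,FLY22} might have this property.

In this work, we show that the method behind those PRFs fails against quantum queries, and we give one that succeeds. We then use it to build PRUs whose size, depth, and width are all optimal at once.

\subsection{Our Results}

\subsubsection*{Linear-Size Quantum-Secure Pseudorandom Functions}

We call a generator \emph{post-quantum} if quantum computers cannot tell its output from uniform. We call a PRF \emph{quantum-secure} if it remains pseudorandom when queried in superposition.

\begin{theorem}[Informal version of Theorem~\ref{thm:prf}]\label{thm:prf-intro}
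Quantum-secure PRFs from $n$ bits to $n$ bits with circuits of size $O(n)$ exist if and only if post-quantum length-doubling generators with linear-size circuits exist.
\end{theorem}

Linear-size generators follow, for example, from Alekhnovich's assumption on sparse noisy parities \cite{AIK08}. They also follow from the security of Goldreich's generator \cite{Gol00,AL18}. Under the post-quantum form of either assumption, the $T$-count and the total gate count of pseudorandom states are therefore both $\Theta(n)$. In particular, no efficient test that Haar-random states pass can certify a superlinear circuit lower bound.

For comparison, applying the Goldreich--Goldwasser--Micali (GGM) construction \cite{GGM86,Zha12} to a linear-size generator gives size $O(n^2)$. Several methods are known for extending the domain of a quantum-secure PRF \cite{SY17,DMP20,BCEJ23}. To our knowledge, none has been shown to reach linear size.

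\subsubsection*{Optimal Pseudorandom Unitaries}

A PRU is \emph{strong} if it is secure against adaptive queries to $U$, $U^\dagger$, $U^{\mathsf T}$, and $\overline U$ \cite{SML25}. The smallest previous constructions that we know of glue together many small PRUs. They use $n\cdot\polylog(n)$ gates under subexponential hardness assumptions \cite{SHH25,SML25}.

\begin{theorem}[Informal version of Theorem~\ref{thm:pru}]
If post-quantum length-doubling generators with linear-size circuits exist, then there are strong PRUs on $n$ qubits with $O(n)$ Clifford+$T$ gates.
\end{theorem}

Schuster, Ma, Lombardi, Brand\~ao, and Huang \cite{SML25} showed that strong PRUs need depth $\Omega(\log n)$. Their \emph{strong fast scrambling conjecture} asserts that strong unitary designs and strong PRUs both attain this depth without ancillas. From subexponential hardness of Learning with Errors (LWE), they obtained strong PRUs of depth $O(\log n)$ with $\widetilde O(n)$ ancillas, or of depth $\polylog(n)$ with none. The conjecture for designs was recently proved by Parella-Dilm\'e, Barber\`a-Rodr\'iguez, Oliviero, and Mele \cite{PBOM26} (see also \cite{DCM26}), who left the case of PRUs open.

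Our main result settles that case, with optimal size as well, assuming \emph{local} generators. These are generators in which each output bit depends on $O(1)$ bits of the seed.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main-intro}
If post-quantum local generators with polynomial stretch exist, then there are strong PRUs on $n$ qubits whose circuits use no ancillas, have depth $O(\log n)$, and apply $O(1)$ gates to each qubit. The gates come from a fixed finite set of one- and two-qubit gates.
\end{theorem}

By contrast, a circuit whose gates are placed at random needs $\Omega(n\log n)$ gates just to touch every qubit.

The assumption in Theorem~\ref{thm:main-intro} is well studied in classical cryptography \cite{IKOS08,AL18,JLS21}, and the quantum attacks that we know of on such generators give only polynomial speedups \cite{SOKB25}. It is not known to be comparable to LWE.

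\subsubsection*{A Barrier for the Classical Approach}

The PRFs of \cite{IKOS08,FLY22} have the form $g(h(x))$. Here $h$ is a secret linear-size hash to $k=n^{\varepsilon}$ bits, and $g$ is any PRF. This gives linear-size PRFs with short outputs from any one-way function.

When $h$ is $\F_2$-linear, as in \cite{FLY22}, the state $2^{-n/2}\sum_x(-1)^{g(h(x))}\ket x$ is stabilized by $X^a$ for every $a\in\ker h$. The Bell difference sampling test of \cite[Section 4]{GIKL24} therefore breaks the PRF, as does Simon's algorithm. We show that no other choice of hash gives a black-box repair.

\begin{theorem}[Informal version of Theorem~\ref{thm:barrier}]
Any black-box construction of $n$-qubit pseudorandom states from a classical primitive must pass at least $n$ wires into or out of that primitive, however many other gates it uses.
\end{theorem}

Hence a black-box construction of linear size needs a primitive that costs $O(1)$ gates per wire. A linear-size generator is such a primitive.

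\subsection{Our Techniques}

\paragraph{Hashing Under Quantum Queries}
Let $h$ be a secret hash with short output. Let $R$ be a random function with short input and $O(n)$-bit output, and let $H_r$ be a pairwise independent family. Our PRF is
\[
F(x)=H_{R(h(x))}(x).
\]
The shape resembles two-level hashing \cite{FKS84}.

We analyze it by purifying the oracle in the Fourier basis, following Zhandry \cite{Zha19}. The purification of a random function records the queried points. The purification of $g\circ h$ records only their hashes, which leaves a detectable coherence among points with the same hash. The purification of $F$ has room for one entire point per hash value. It therefore agrees with the ideal purification until two recorded points collide under $h$, and in the ideal experiment the recorded points are independent of $h$.

This trades a long input for a long output. Long outputs are cheap, because the costs of repeatedly doubling a seed form a geometric series.

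\paragraph{Borrowed Qubits}
Without ancillas, the only workspace consists of other qubits of the system, which are in an unknown state. As in \cite{SML25}, we use catalytic computation \cite{BC92,BCK14}. Each layer of a catalytic computation multiplies its cost by a constant, so we can afford only $O(1)$ layers, whereas the GGM tree has $\omega(1)$ levels.

We flatten the tree by using locality. One output bit depends on very few bits of the key, and their positions can be found by a constant-depth circuit with AND gates of fan-in $\log n$. We then evaluate a whole layer of such gates with $O(1)$ calls to the layer below. This step uses indicator-vector encodings, which also appear in \cite{CM20}.

\paragraph{From Functions to Unitaries}
We rely on two theorems of \cite{SML25}. One builds a strong PRU from PRFs and unitary $2$-designs, and the other glues overlapping PRUs. Gluing a constant number of times lets each piece act on a small fraction of the qubits and borrow the rest. The $2$-designs that we need come from the linear-size hash functions of \cite{IKOS08,DI14}.

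\section{Preliminaries}

Logarithms are base $2$, and statements are for sufficiently large $n$. We identify bit strings with vectors over $\F_2$. Boolean circuits have fan-in $2$ unless stated otherwise, and quantum gates may act on any pair of qubits. Constructions are polynomial-time uniform, while adversaries are nonuniform polynomial-size quantum circuits.

A query to a function $f$ applies $\ket{x,y}\mapsto\ket{x,y+f(x)}$. A query to a unitary $U$ applies any one of $U,U^\dagger,U^{\mathsf T},\overline U$. We ignore global phases.

An efficiently computable keyed family of functions is a \emph{quantum-secure PRF} if no adversary distinguishes a random member from a uniformly random function with non-negligible advantage. A \emph{strong PRU} is defined in the same way, with Haar-random unitaries in place of random functions. Two random functions or unitaries are \emph{statistically indistinguishable} if every algorithm that makes $\poly(n)$ queries, with no limit on time, has negligible advantage.

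\subsection{Pseudorandom Generators}

\begin{assumption}[Linear-size generators]\label{as:linear}
There is a post-quantum pseudorandom generator $G_\lambda:\F_2^\lambda\to\F_2^{2\lambda}$ with circuits of size $O(\lambda)$.
\end{assumption}

\begin{assumption}[Local generators]\label{as:local}
There are a constant $d\ge2$, an unbounded nondecreasing efficiently computable function $\beta$, and maps $G_\lambda:\F_2^\lambda\to\F_2^{\lambda^2}$ with the following properties. Each output bit of $G_\lambda$ depends on at most $d$ input bits. For large $\lambda$, no quantum circuit of size $\lambda^{\beta(\lambda)}$ distinguishes the output of $G_\lambda$ from uniform with advantage $\lambda^{-\beta(\lambda)}$.\footnote{Ordinary security against nonuniform adversaries already implies that some unbounded $\beta$ works. We ask for an efficiently computable one only to keep the construction uniform. If $G_\lambda$ is specified by public advice, such as an expanding hypergraph, then our circuits use the same advice.}
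\end{assumption}

Any stretch $\lambda^{1+\Omega(1)}$ can be raised to $\lambda^2$ by composing a constant number of times. Assumption~\ref{as:local} implies Assumption~\ref{as:linear} by truncating the output.

\begin{fact}[\cite{Zha12}]\label{fact:zhandry}
Let $G$ be a post-quantum pseudorandom generator.
\begin{enumerate}
\item If $G$ doubles its input length, then the GGM construction is a quantum-secure PRF. This construction starts from the key and, for each input bit, applies $G$ and keeps the half selected by that bit.
\item If $g$ is a uniformly random function into the seeds of $G$, then no adversary distinguishes $G\circ g$ from a uniformly random function with non-negligible advantage.
\end{enumerate}
\end{fact}

\subsection{Hashing in Linear Size}\label{sec:hashing}

Call a linear map \emph{fast} if it has an XOR circuit of size $O(n)$ and depth $O(\log n)$, with fan-in and fan-out at most $2$. Reversing the wires shows that the transpose of a fast map is fast. Binary trees show that a matrix with $O(n)$ rows, columns, and nonzero entries is fast.

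\begin{fact}[\cite{Spi96,ABN92}; see \cite{IKOS08,DI14}]\label{fact:code}
There are a constant $w$ and explicit fast maps $E:\F_2^n\to(\F_2^w)^{n'}$, with $n'=O(n)$, such that for every $x\ne0$, more than half of the $n'$ symbols of $Ex$ are nonzero.
\end{fact}

This is Spielman's code followed by distance amplification on an expander. Bounding the fan-out costs only a constant factor \cite{HKP84}.

Throughout, $A$ denotes a block-diagonal matrix with $n'$ symmetric $w\times w$ blocks over $\F_2$, and $M_A\coloneqq E^{\mathsf T}AE$. The next lemma is a symmetric version of the construction of Druk and Ishai \cite{DI14}.

\begin{lemma}\label{lem:uniform}
If $u,x\ne0$ and $A$ is uniformly random, then $u^{\mathsf T}M_Ax$ is a uniform bit. Hence $M_Ax$ is uniform for every $x\ne0$.
\end{lemma}
\begin{proof}
There is an index $i$ for which $y=(Eu)_i$ and $z=(Ex)_i$ are both nonzero. It suffices to find a symmetric block $A_i$ with $y^{\mathsf T}A_iz=1$, since then $u^{\mathsf T}M_Ax$ is a nonzero linear form in $A$. If $y_j=z_j=1$ for some $j$, take $e_je_j^{\mathsf T}$. Otherwise, pick $j,j'$ with $y_j=z_{j'}=1$ and take $e_je_{j'}^{\mathsf T}+e_{j'}e_j^{\mathsf T}$.
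\end{proof}

For a key $r=(A,c)$ with $c\in\F_2^n$, define
\begin{equation}\label{eq:H}
H_r(x)\coloneqq M_Ax+c.
\end{equation}
The key has $L=O(n)$ bits, the value $H_r(x)$ is linear in $r$, and the map $(r,x)\mapsto H_r(x)$ has size $O(n)$. By Lemma~\ref{lem:uniform}, the family is pairwise independent, meaning that $(H_r(x),H_r(x'))$ is uniform whenever $x\ne x'$.

\subsection{Random Unitaries from Random Functions}

Let $n$ be even, and split $x=(x_L,x_R)$ into halves. For $f:\F_2^{n/2}\to\F_2^{n/2}$, define the Feistel rounds
\[
S_L^f\ket{x_L,x_R}=\ket{x_L+f(x_R),x_R},\qquad
S_R^f\ket{x_L,x_R}=\ket{x_L,x_R+f(x_L)}.
\]
Let $\omega=e^{2\pi i/3}$. For $\varphi:\F_2^n\to\{0,1,2\}$, let $\Phi_\varphi\ket x=\omega^{\varphi(x)}\ket x$.

\begin{theorem}[{\cite[Theorem 3]{SML25}}]\label{thm:lrfc}
Let $C,C'$ be drawn from an exact unitary $2$-design, and let $f,f',\varphi$ be uniformly random, all independently. Then $q$ queries distinguish $C'S_R^{f'}\Phi_\varphi S_L^fC$ from a Haar-random unitary with advantage $O(q^22^{-n/6})$.
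\end{theorem}

\begin{theorem}[{\cite[Lemma 1]{SML25}}]\label{thm:glue}
Let $\mathsf{a},\mathsf{b},\mathsf{c}$ be registers of at least $\xi$ qubits each. Let $C,C'$ be drawn from an exact unitary $2$-design on $\mathsf{abc}$, and let $U_{\mathsf{ab}},U_{\mathsf{bc}}$ be Haar-random, all independently. Then $q$ queries distinguish $C'U_{\mathsf{bc}}U_{\mathsf{ab}}C$ from a Haar-random unitary with advantage $O(q^22^{-3\xi/16})$.
\end{theorem}

\begin{fact}\label{fact:feistel}
Seven alternating Feistel rounds with independent uniformly random functions are statistically indistinguishable from a uniformly random permutation of $\F_2^n$ \cite{Car25}. Under forward queries, a uniformly random permutation is statistically indistinguishable from a uniformly random function \cite{Zha15}.
\end{fact}

\section{On Hashing Under Quantum Queries}

Both results in this section are unconditional.

\subsection{Domain Extension}

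\begin{theorem}\label{thm:extension}
Let $h:\F_2^n\to\F_2^k$ be random, with $\Pr[h(x)=h(x')]\le\delta$ for all $x\ne x'$. Let $(H_r)_{r\in\F_2^L}$ be a pairwise independent family of maps $\F_2^n\to\F_2^n$ such that $H_r(x)$ is linear in $r$. Let $R:\F_2^k\to\F_2^L$ be uniformly random and independent of $h$. Then $q$ quantum queries distinguish
\[
F(x)\coloneqq H_{R(h(x))}(x)
\]
from a uniformly random function with advantage at most $4q^2\sqrt\delta$.
\end{theorem}

\begin{proof}
Conjugating by Hadamard gates, we may assume that a query to $f$ multiplies $\ket{x,u}$ by $(-1)^{u\cdot f(x)}$. We may also assume that the algorithm alternates unitaries with queries and then measures a projector $P$.

\emph{The two purifications.}
In the ideal experiment, hold $f$ in uniform superposition in an extra register, and view that register in the Fourier basis. Its basis states are tables $D:\F_2^n\to\F_2^n$, and it starts at the zero table. A query acts as
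\[
O\ket{x,u}\ket D=\ket{x,u}\ket{D+D_{x,u}},
\]
where $D_{x,u}$ equals $u$ at $x$ and is zero elsewhere.

Now fix $h$. Since $F$ is linear in $R$, each table $D$ determines a unique table $\sigma(D):\F_2^k\to\F_2^L$ such that
\begin{equation}\label{eq:sigma}
\sigma(D)(s)\cdot r=\sum_{x\in h^{-1}(s)}D(x)\cdot H_r(x)\qquad\text{for all }s,r.
\end{equation}
The map $\sigma$ is linear, and $u\cdot F(x)=\sum_s\sigma(D_{x,u})(s)\cdot R(s)$. So, if we purify $R$ in the same way, a query in the real experiment acts as
\[
O'\ket{x,u}\ket v=\ket{x,u}\ket{v+\sigma(D_{x,u})}.
\]
Define the linear operator $S$ by $S\ket D=\ket{\sigma(D)}$. Then $SO=O'S$.

\emph{Good tables.}
Call $D$ \emph{good} if $h$ is injective on its support. We claim that $\sigma$ is injective on good tables. Let $\Delta$ be the sum of two distinct good tables, and choose $s$ such that $\Delta$ is nonzero somewhere on $h^{-1}(s)$. It is nonzero at one or two points there. By pairwise independence, the right side of \eqref{eq:sigma} for $\Delta$ is a uniform bit when $r$ is random. Hence $\sigma(\Delta)\ne0$, which proves the claim.

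Let $\Pi$ project onto good tables, let $\Pi^\perp=I-\Pi$, and let $W=S\Pi$. By the claim, $W^\dagger W=\Pi$, and in particular $\norm W\le1$. Because $O$ permutes basis states, $Q\coloneqq O^\dagger\Pi^\perp O$ is diagonal and commutes with $\Pi$. Therefore
\begin{align*}
O'W-WO&=S(O\Pi-\Pi O)&&(O'S=SO)\\
&=S\Pi^\perp O\Pi-S\Pi O\Pi^\perp\\
&=SO\Pi Q-WO\Pi^\perp&&(\Pi^\perp O=OQ)\\
&=O'WQ-WO\Pi^\perp.
\end{align*}
It follows that every vector $\psi$ satisfies
\begin{equation}\label{eq:step}
\norm{O'W\psi-WO\psi}\le\norm{\Pi^\perp O\psi}+\norm{\Pi^\perp\psi}.
\end{equation}

\emph{Comparing the experiments.}
Let $\psi_i$ and $\psi_i'$ be the ideal and real states after the $i$th query and the unitary that follows it. Put $\varepsilon_i=\norm{\Pi^\perp\psi_i}$. Then $\varepsilon_0=0$ and $\psi_0'=W\psi_0$. The operations of the algorithm commute with $W$ and $\Pi$, so \eqref{eq:step} gives
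\[
\norm{\psi_q'-W\psi_q}\le\sum_{i=1}^q(\varepsilon_{i-1}+\varepsilon_i).
\]
Moreover, $\norm{PW\psi_q}=\norm{P\Pi\psi_q}$, which is within $\varepsilon_q$ of $\norm{P\psi_q}$. Thus $\norm{P\psi_q'}$ and $\norm{P\psi_q}$ differ by at most $2\sum_i\varepsilon_i$. The acceptance probabilities then differ by at most $4\sum_i\varepsilon_i$.

Finally, average over $h$. The state $\psi_i$ does not depend on $h$, and it involves only tables with support size at most $i$. Each such table is bad with probability at most $\binom i2\delta$. Hence $\E_h\varepsilon_i\le(\E_h\varepsilon_i^2)^{1/2}\le q\sqrt\delta$, and the theorem follows.
\end{proof}

\subsection{The Primitive Must Be Wide}

The function $R$ above has a short input but a long output. We now show that the two cannot both be short. The \emph{oracle width} of a circuit is the number of input and output wires of its oracle gates, summed over all such gates.

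\begin{theorem}\label{thm:barrier}
For $K\in\F_2^\kappa$, let $C_K$ be a circuit made of arbitrary unitaries and queries to a classical function $g$, with oracle width at most $n-1$. Suppose that $C_K^g\ket{0\cdots0}=\ket{\psi_K^g}\ket{0\cdots0}$, where $\ket{\psi_K^g}$ has $n$ qubits. If $t\coloneqq3\kappa+4\le2^n$, then there is a measurement on $t$ copies, independent of $g$, that accepts every $\ket{\psi_K^g}$ with certainty and accepts a Haar-random state with probability at most $1/3$.
\end{theorem}

\begin{proof}
An oracle gate is diagonal when its input is written in the computational basis and its output in the Hadamard basis. So a gate on $j$ wires is a linear combination of $2^j$ projectors that do not depend on $g$. Expanding every oracle gate shows that $\ket{\psi_K^g}$ lies in a subspace $V_K$ of dimension at most $2^{n-1}$ that does not depend on $g$.

Measure the projector onto $\sum_K\mathrm{Sym}^t(V_K)$. It accepts every $\ket{\psi_K^g}^{\otimes t}$. On average, $t$ copies of a Haar-random state are maximally mixed on the symmetric subspace. They are therefore accepted with probability at most
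\[
2^\kappa\binom{2^{n-1}+t-1}{t}\Big/\binom{2^n+t-1}{t}
=2^\kappa\prod_{j=0}^{t-1}\frac{2^{n-1}+j}{2^n+j}
\le2^\kappa\Bigl(\frac34\Bigr)^t\le\frac13.\qedhere
\]
\end{proof}

The measurement need not be efficient, but it uses few copies and makes no queries to $g$. It therefore rules out any security proof that treats both the primitive and the adversary as black boxes.

\section{Linear-Size Pseudorandom Functions}

Both of our PRFs follow Algorithm~\ref{alg:prf}. They differ only in the inner function $R_K:\F_2^k\to\F_2^L$.

\begin{algorithm}[ht]
\caption{Extending the Domain of a Quantum-Secure PRF}\label{alg:prf}
\KwKey{a key $K$ for $R_K$ and a uniformly random $r_0\in\F_2^L$}
\KwInput{$x\in\F_2^n$}
Let $s=h(x)$ be the first $k$ bits of $H_{r_0}(x)$, with $H$ as in \eqref{eq:H}\;
Let $r=R_K(s)$\;
\Return{$H_r(x)$}
\end{algorithm}

\begin{lemma}\label{lem:template}
Suppose that $k\le n$, that $k/\log n\to\infty$, and that $R_K$ is quantum-secure against adversaries of size $\poly(n)$. Then Algorithm~\ref{alg:prf} is a quantum-secure PRF.
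\end{lemma}
\begin{proof}
A query to the algorithm can be simulated efficiently with two queries to $R_K$. So we may replace $R_K$ by a uniformly random function. Theorem~\ref{thm:extension} then bounds the advantage by $4q^22^{-k/2}$, which is negligible for $q=\poly(n)$.
\end{proof}

\begin{theorem}\label{thm:prf}
Assumption~\ref{as:linear} holds if and only if there is a quantum-secure PRF from $\F_2^n$ to $\F_2^n$ with $O(n)$-bit keys that is computed from its key and input by circuits of size $O(n)$.
\end{theorem}

\begin{proof}
Suppose that Assumption~\ref{as:linear} holds, and let $k=\lceil\sqrt n\rceil$. Let $g_K:\F_2^k\to\F_2^k$ be the GGM function built from $G_k$. It has $k$ levels of size $O(k)$, so its size is $O(n)$.

Let $j$ be least such that $2^jk\ge L$, and let $G^*$ be $G_{2^{j-1}k}\circ\cdots\circ G_{2k}\circ G_k$ truncated to $L$ bits. Its size is $O(k+2k+\cdots+2^{j-1}k)=O(n)$. It has $O(\log n)$ stages, each with seed length at least $\sqrt n$, so it is a post-quantum generator by a hybrid argument.

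By the two parts of Fact~\ref{fact:zhandry}, $R_K\coloneqq G^*\circ g_K$ is quantum-secure. Algorithm~\ref{alg:prf} is then secure by Lemma~\ref{lem:template}, and each of its three steps has size $O(n)$.

Conversely, suppose that such a PRF has keys of at most $cn$ bits, for an integer $c$. Given a seed of length $\lambda$, use it as a key with $n=\lfloor\lambda/c\rfloor$, and evaluate the PRF at $2c+1$ fixed points. This gives at least $2\lambda$ pseudorandom bits in size $O(\lambda)$.
\end{proof}

\begin{corollary}
Under Assumption~\ref{as:linear}, there are $n$-qubit pseudorandom states prepared by $O(n)$ Clifford+$T$ gates. Hence the optimal $T$-count of pseudorandom states is $\Theta(n)$.
\end{corollary}
\begin{proof}
Let $f$ be the first output bit of the PRF in Theorem~\ref{thm:prf}. The states $2^{-n/2}\sum_x(-1)^{f(x)}\ket x$ are pseudorandom \cite{BS19}. Computing and uncomputing $f$ takes $O(n)$ NOT, CNOT, and Toffoli gates. The lower bound is from \cite[Section 4]{GIKL24}.
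\end{proof}

\section{Pseudorandom Functions on Borrowed Qubits}\label{sec:borrowed}

We now implement Algorithm~\ref{alg:prf} in logarithmic depth, using workspace whose initial contents are arbitrary. From here on, keys are built into the circuits, and implied constants do not depend on the key.

\subsection{Light Functions}

\begin{definition}[Light function]
A function $f$ with $O(n)$ input and output bits is \emph{light} if some circuit of NOT, CNOT, and Toffoli gates, of size $O(n)$ and depth $O(\log n)$, maps
\[
(x,y,z)\mapsto(x,\,y+f(x),\,z)\qquad\text{for all }x,y,z.
\]
We call the bits of $z$ \emph{borrowed}.
\end{definition}

Constants, the identity, and concatenations of two light functions are light. Each rule below multiplies the size and depth by a constant, and we will apply the rules only a constant number of times.

\begin{lemma}\label{lem:closure}
Let $f$ and $f'$ be light. Then the following are light:
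\begin{enumerate}
\item $B\circ f$, for any fast linear map $B$;
\item the coordinatewise product $f\odot f'$;
\item $g\circ f$, for any $g$ with $O(n)$ output bits that each depend on $O(1)$ input bits.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Borrow one bit for each node of the XOR circuit for $B$. Let $\Gamma$ be the CNOT circuit that goes through the nodes level by level and adds to each node the bits of its predecessors. It has size $O(n)$ and depth $O(\log n)$. If the input nodes hold $v$ and all other nodes hold zero, then $\Gamma$ puts $Bv$ on the output nodes.

A \emph{pass} applies $\Gamma$, adds the output nodes to $y$, and undoes $\Gamma$. Make one pass, add $f(x)$ to the input nodes, make a second pass, and add $f(x)$ again. By linearity, the contributions of the borrowed bits cancel, and $y$ gains $Bf(x)$.

(2) We use the identity of Ben-Or and Cleve \cite{BC92}. Borrow registers $z,z'$. With four calls, move them through the values $(z+f,z')$, $(z+f,z'+f')$, $(z,z'+f')$, and $(z,z')$. After each call, add the product of the two registers to $y$ with one layer of Toffoli gates. The four products sum to $f\odot f'$.

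(3) Write each output of $g$ as a sum of $O(1)$ monomials. Pad with the constant $1$ so that all monomials have the same number $j=O(1)$ of factors. For each $i\le j$, the vector of the $i$th factors of all monomials is a fast linear function of $(f,1)$. Multiply these $j$ vectors using (2), and sum the monomials using (1).
\end{proof}

A tree of products would need $\poly(a)$ calls to $f$ to compute an AND of $a$ of its bits. The next lemma needs only $O(1)$ calls.

\begin{lemma}\label{lem:and}
Let $a=\lceil\sqrt{\log n}\,\rceil$. Let $f$ be light, with its output divided into at most $n^{2/3}$ groups of $a$ bits. Then the function that outputs the AND of each group is light.
\end{lemma}

\begin{proof}
We describe one group. All groups are handled in parallel and share the calls to $f$.

For $\tau\in\F_2^a$, let $e(\tau)\in\F_2^{2^a}$ be the indicator vector of $\tau$. We first add $e(\tau)$ to a register $y$ indexed by $\F_2^a$. For $i=1,\dots,a$, controlled on $\tau_i$, swap all pairs of entries whose indices differ exactly in coordinate $i$. This translates the indices by $\tau$. Now flip entry $0$ and translate again. The net effect is to flip $y_\tau$.

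Each round of swaps consists of two layers of CNOT gates and $2^{a-1}$ Toffoli gates that share one control. These Toffoli gates can be implemented in size $O(2^a)$ and depth $O(a)$ \cite[Lemma 5]{RV25}. Over all rounds and groups, the depth is $O(a^2)=O(\log n)$ and the size is $O(n^{2/3}a2^a)=o(n)$.

Treat $\tau$ as an additional input. We have shown that $(x,\tau)\mapsto e(\tau)$ is light. So is $(x,\tau)\mapsto e(\tau+f(x)+1^a)$: add $f(x)+1^a$ to $\tau$, run the circuit above, and restore $\tau$. By Lemma~\ref{lem:closure}, the inner product of these two indicator vectors is light. It equals $1$ exactly when $f(x)=1^a$. This value does not depend on $\tau$, so $\tau$ may be borrowed.
\end{proof}

Call a circuit \emph{thin} if it has constant depth and at most $\sqrt n$ wires, and consists of NOT gates, XOR gates of any fan-in, and AND gates of fan-in at most $\log n$.

\begin{corollary}\label{cor:thin}
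If $f$ is light and $g$ has a thin circuit, then $g\circ f$ is light.
\end{corollary}
\begin{proof}
We show, layer by layer, that the list of all values computed so far is light. Include the constant $1$ in this list. A layer of XOR and NOT gates is a fast linear map. For a layer of AND gates, copy the inputs of each gate and pad them with ones to length $a^2$, which is again a fast linear map. This gives at most $a\sqrt n\le n^{2/3}$ groups of $a$ bits. Now apply Lemma~\ref{lem:and} twice.
\end{proof}

\subsection{The Construction}

We work under Assumption~\ref{as:local}, with the parameters
\[
b=\Bigl\lfloor\min\bigl\{\beta(\lceil\log n\rceil)^{1/3},\ \log\log\log\log n\bigr\}\Bigr\rfloor,
\qquad\ell=\Bigl\lfloor\frac{\log n}{4b}\Bigr\rfloor,\qquad\lambda=2^\ell.
\]
Then $b\to\infty$ and $\lambda\ge\lceil\log n\rceil$, and we have
\begin{equation}\label{eq:params}
\lambda=n^{o(1)},\qquad\lambda^b\le n^{1/4},\qquad n\le\lambda^{5b},\qquad\beta(\lambda)\ge b^3.
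\end{equation}
Cut the output of $G_\lambda$ into blocks $G^s:\F_2^\lambda\to\F_2^\lambda$, indexed by $s\in\F_2^\ell$. For $K\in\F_2^\lambda$, define the $\lambda$-ary GGM function
\[
g_K(s_1,\dots,s_{b^2})\coloneqq\text{the first bit of }G^{s_{b^2}}\circ\cdots\circ G^{s_1}(K).
\]
Its input length is $b^2\ell\ge(b/5)\log n$.

\begin{lemma}\label{lem:ggm-secure}
The family $g_K$ is quantum-secure against adversaries of size $\poly(n)$.
\end{lemma}
\begin{proof}
Suppose that, for some constant $c$ and infinitely many $n$, an adversary of size $n^c$ has advantage $n^{-c}$. A quantum query can be answered from the full truth table with $\lambda^{O(b^2)}$ gates.

The GGM tree has at most $\lambda^{b^2}$ internal nodes. Replace their outputs by uniform strings one at a time, starting from the root. By \eqref{eq:params}, one of these steps yields a distinguisher for $G_\lambda$ with size $\lambda^{O(b^2)}$ and advantage $\lambda^{-O(b^2)}$. Since $\beta(\lambda)\ge b^3$ and $b\to\infty$, this contradicts Assumption~\ref{as:local}.
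\end{proof}

\begin{lemma}\label{lem:flatten}
Each $g_K$ has a thin circuit with at most $n^{1/4+o(1)}$ wires.
\end{lemma}

\begin{proof}
Group the input into $b$ words $t_1,\dots,t_b$, each of $b\ell\le\log n$ bits. For a word $t$, let $\widehat G^t$ be the composition of the corresponding $b$ maps. Set $K_0=K$ and $K_i=\widehat G^{t_i}(K_{i-1})$, so that $g_K$ is the first bit of $K_b$.

Every output bit of $\widehat G^t$ depends on at most $D\coloneqq d^b$ input bits. So bit $j$ of $\widehat G^t$ is a predicate $P_{t,j}:\F_2^D\to\F_2$ applied to some positions $\gamma_1(t,j),\dots,\gamma_D(t,j)$.

Consider the complete $D$-ary tree of height $b$, which has at most $2D^b$ nodes. We label each node $v$ with a position $j_v\in\{1,\dots,\lambda\}$. The root has label $1$. If $v$ has height $i\ge1$, then its $p$th child has label $\gamma_p(t_i,j_v)$. Give a node $v$ of height $i$ the value of bit $j_v$ of $K_i$. Then the value of an internal node is $P_{t_i,j_v}$ applied to the values of its children.

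Write $[\,\cdot\,]$ for the indicator of a condition. The circuit computes the following bits, in five stages.
\begin{enumerate}
\item All bits $[t_i=t]$. Each is an AND of $b\ell$ literals.
\item All bits $[\gamma_p(t_i,j)=j']$. Each is an XOR of bits from stage 1.
\item All bits $[j_v=j]$. There are at most $\lambda^b$ ways to label the path from the root to $v$ that start at $1$ and end at $j$. The correctness of one such labeling is an AND of at most $b$ bits from stage 2. At most one labeling is correct, so we take the XOR of these ANDs.
\item The value of each leaf $v$, and the truth table of $P_{t_i,j_v}$ for each internal node $v$ of height $i$. The former is the XOR of $[j_v=j]$ over the positions $j$ where $K$ has a $1$. Each entry of the latter is an XOR of products $[t_i=t]\cdot[j_v=j]$.
\item The value of the root. This is a fixed function of the bits from stage 4, and we write it as an XOR of monomials.
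\end{enumerate}
Because $b\le\log\log\log\log n$, both $D$ and $b\log D$ are $o(\log\log n)$. Stage 4 therefore outputs at most $2D^b2^D=(\log n)^{o(1)}$ bits. So stage 5 has $n^{o(1)}$ wires, and its AND gates have fan-in at most $\log n$. Each of the other stages has at most $\lambda^b\cdot\poly(\lambda,D^b,2^D,\log n)\le n^{1/4+o(1)}$ wires. Every stage has constant depth.
\end{proof}

\begin{theorem}\label{thm:light-prf}
Under Assumption~\ref{as:local}, there is a quantum-secure PRF from $\F_2^n$ to $\F_2^n$ whose members are light. Their circuits can be generated from the key in polynomial time.
\end{theorem}

\begin{proof}
Let $\mu$ be the least power of two that is at least $n^{1/7}$, and let $k=b^2\ell-\log\mu$. Then $k\le n$ and $k/\log n\to\infty$. For $s\in\F_2^k$, let
\[
g_K'(s)=\bigl(g_K(s,j)\bigr)_{j\in\F_2^{\log\mu}}\in\F_2^\mu.
\]
This family is quantum-secure by Lemma~\ref{lem:ggm-secure}. It has thin circuits by Lemma~\ref{lem:flatten}, because $1/4+1/7<1/2$.

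Let $G^*$ be $G_{\mu^4}\circ G_{\mu^2}\circ G_\mu$ truncated to $L\le\mu^8$ bits. This is a post-quantum generator of locality $d^3$. By Fact~\ref{fact:zhandry}, $R_K\coloneqq G^*\circ g_K'$ is quantum-secure. So Algorithm~\ref{alg:prf} is a quantum-secure PRF, by Lemma~\ref{lem:template}.

It remains to check lightness. If $x\mapsto r(x)=(A(x),c(x))$ is light, then so is
\[
x\mapsto H_{r(x)}(x)=E^{\mathsf T}\bigl(A(x)\,Ex\bigr)+c(x).
\]
This follows from Lemma~\ref{lem:closure}, because $E$ and $E^{\mathsf T}$ are fast and each bit of $Ay$ depends on $O(1)$ bits of $(A,y)$.

Taking $r(x)=r_0$ shows that $h$ is light. Then $g_K'\circ h$ is light by Corollary~\ref{cor:thin}, and $R_K\circ h$ is light by Lemma~\ref{lem:closure}. Taking $r=R_K\circ h$ shows that the PRF is light. Each of these steps is an explicit polynomial-time transformation of circuits.
\end{proof}

\section{Pseudorandom Unitaries}

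Let $Z_\omega=\mathrm{diag}(1,\omega)$, and let $\mathcal G$ consist of the Hadamard, $T$, CNOT, and $Z_\omega$ gates. Toffoli and SWAP gates have exact constant-size Clifford+$T$ circuits without ancillas.

Call an $m$-qubit unitary $V$ \emph{light} if $V\otimes I$ has a circuit over $\mathcal G$ of size $O(m)$ and depth $O(\log m)$, where $I$ acts on $O(m)$ borrowed qubits. If $f$ is a light function, then $S_L^f$ and $S_R^f$ are light unitaries.

We need the following auxiliary lemma, which is proved in Appendix~\ref{app:clifford}.

\begin{lemma}\label{lem:clifford}
Fix $\alpha\in(0,1]$. There is an efficiently samplable distribution $\mathcal C_{n,\alpha}$ on $n$-qubit Clifford unitaries that is within total variation distance $O(4^{-n})$ of an exact unitary $2$-design. Each sample is a product of $O_\alpha(1)$ factors. Each factor is either a layer of single-qubit Clifford gates or a light unitary on at most $\alpha n$ qubits. The light factors use no $Z_\omega$ gates, and their implied constants do not depend on $\alpha$.
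\end{lemma}

\subsection{The Construction}

Algorithm~\ref{alg:pru} instantiates Theorem~\ref{thm:lrfc}. It obtains the ternary phase by conjugating a fixed phase with a Feistel network, which avoids writing the phase into an ancilla.

\begin{algorithm}[ht]
\caption{A Strong PRU on an Even Number $n$ of Qubits}\label{alg:pru}
\KwKey{functions $f_1,\dots,f_9:\F_2^{n/2}\to\F_2^{n/2}$ and independent $C,C'\sim\mathcal C_{n,1}$}
Apply $C$, and then $S_L^{f_1}$\;
Apply the seven-round Feistel network $\pi$ with functions $f_3,\dots,f_9$\;
Apply $Z_\omega$ to each of the first $p=\lceil\log^2n\rceil$ qubits\;
Apply $\pi^{-1}$\;
Apply $S_R^{f_2}$, and then $C'$\;
\end{algorithm}

\begin{proposition}\label{prop:brick}
If $f_1,\dots,f_9$ are independent and uniformly random, then Algorithm~\ref{alg:pru} is statistically indistinguishable from a Haar-random unitary.
\end{proposition}

\begin{proof}
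Steps 2--4 apply $\Phi_\varphi$, where $\varphi(x)$ is the sum modulo $3$ of the first $p$ bits of $\pi(x)$. Both $\Phi_\varphi$ and its inverse can be simulated with two forward queries to $\pi$. This covers all four query types, because $\Phi_\varphi$ is diagonal. By Fact~\ref{fact:feistel}, we may replace $\pi$ in the definition of $\varphi$ by a uniformly random function.

The values of $\varphi$ are then independent. Since $\abs{1+\omega}=\abs{1+\omega^2}=1$,
\[
\Pr[\varphi(x)=j]=\frac13\sum_{t=0}^2\omega^{-jt}\Bigl(\frac{1+\omega^t}2\Bigr)^p\ge\frac{1-\delta}3,
\qquad\text{where }\delta\coloneqq2^{1-p}.
\]
So $\varphi$ can be sampled by drawing a uniform ternary function $\varphi_0$, and then overwriting each value independently with probability $\delta$.

In a run of the distinguisher on $\varphi_0$, each query has expected squared amplitude $\delta$ on the overwritten points. The hybrid argument of \cite{BBBV97} shows that replacing $\varphi$ by $\varphi_0$ changes the acceptance probability after $q$ queries by $O(q\sqrt\delta)$. This is negligible.

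Finally, use Lemma~\ref{lem:clifford} to replace $C$ and $C'$ by samples from an exact $2$-design, and apply Theorem~\ref{thm:lrfc}.
\end{proof}

To \emph{split} a register of $m$ qubits, choose $j\in\{\lceil m/4\rceil,\lceil m/4\rceil+1\}$ with the same parity as $m$. Let $\mathsf a,\mathsf b,\mathsf c$ have sizes $j$, $m-2j$, and $j$. For large $m$, all three sizes are at least $m/4$. The overlapping registers $\mathsf{ab}$ and $\mathsf{bc}$ have even size between $m/2$ and $3m/4$.

\begin{theorem}\label{thm:pru}
Under Assumption~\ref{as:linear}, there are strong PRUs on $n$ qubits with $O(n)$ Clifford+$T$ gates. The circuits use $O(n)$ ancillas, which start and end in $\ket0$.
\end{theorem}

\begin{proof}
For even $n$, run Algorithm~\ref{alg:pru} with nine independently keyed PRFs from Theorem~\ref{thm:prf}. For odd $n$, split the register and use the circuit of Theorem~\ref{thm:glue}, with two independent instances of Algorithm~\ref{alg:pru} and two samples from $\mathcal C_{n,1}$.

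For security, first replace all of the PRFs by random functions. This is valid because all four query types can be simulated efficiently from oracles for the PRFs. Then apply Proposition~\ref{prop:brick} and, for odd $n$, Lemma~\ref{lem:clifford} and Theorem~\ref{thm:glue}.

Each Feistel round computes and uncomputes a circuit of size $O(n)$, and each Clifford factor has $O(n)$ gates. The only gates outside Clifford+$T$ are $O(\log^2n)$ copies of $Z_\omega$. By the Solovay--Kitaev theorem, approximating each of them to error $2^{-\log^2n}$ adds $\polylog(n)$ gates, and it changes the unitary negligibly in operator norm. These gates act on system qubits between Feistel rounds, so the ancillas are still restored exactly.
\end{proof}

\subsection{Optimal Size, Depth, and Width}

We first observe that gates can be spread evenly over the available qubits.

\begin{lemma}\label{lem:spread}
Let $V$ have a circuit over $\mathcal G$ with $m$ qubits, $s$ gates, and depth $\Delta\ge1$. If $m+2s\le n$, then $V\otimes I$ has an $n$-qubit circuit of depth $O(\Delta)$ that applies $O(1)$ gates to each qubit.
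\end{lemma}
\begin{proof}
Reserve two of the extra qubits for each gate. Just before that gate, swap its operands from their current locations into the reserved qubits, and apply the gate there. Each qubit takes part in at most two swaps and one gate.

The result is $V\otimes I$ followed by a known permutation of the qubits. Every permutation is a product of two involutions, so two layers of swaps undo it.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:local}, there are strong PRUs on $n$ qubits whose circuits over $\mathcal G$ use no ancillas, have depth $O(\log n)$, and apply $O(1)$ gates to each qubit.
\end{theorem}

\begin{proof}
Define a \emph{brick} to be Algorithm~\ref{alg:pru} with nine independently keyed PRFs from Theorem~\ref{thm:light-prf}. A brick is a product of $O(1)$ light unitaries, so it is light.

Hence there is an absolute constant $c\ge1$ with the following property. For every brick on $m$ qubits, and every light factor on $m$ qubits from Lemma~\ref{lem:clifford}, the number of qubits (including borrowed ones) plus twice the number of gates is at most $cm$. Put $\alpha=1/c$, and fix an integer $t\ge1$ with $(3/4)^t\le\alpha$.

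We define the circuit recursively, starting from all $n$ qubits. Given a register of $m$ qubits, split it and apply $C'U_{\mathsf{bc}}U_{\mathsf{ab}}C$. Here $C,C'\sim\mathcal C_{m,\alpha}$, and $U_{\mathsf{ab}},U_{\mathsf{bc}}$ are built in the same way with independent randomness. After $t$ levels, use bricks. Every register that occurs has $\Omega(n)$ qubits, and every brick has even size at most $\alpha n$.

For security, replace the $O(1)$ PRFs by random functions, as in the proof of Theorem~\ref{thm:pru}. All remaining steps are statistical. Replace the bricks by Haar-random unitaries using Proposition~\ref{prop:brick}. Replace the outer Clifford unitaries by exact $2$-designs using Lemma~\ref{lem:clifford}. Then apply Theorem~\ref{thm:glue} at each of the $2^t-1$ splits, from the bottom up. There are $O(1)$ steps, and each has negligible advantage.

For the cost, note that the circuit is a product of $O(1)$ factors. Each factor is a layer of single-qubit Clifford gates, a brick, or a light factor from Lemma~\ref{lem:clifford}. A factor of the last two kinds acts on $m\le\alpha n$ qubits, and $cm\le n$. So the other qubits of the system supply both its borrowed qubits and the extra qubits in Lemma~\ref{lem:spread}. Every factor thus has depth $O(\log n)$ and applies $O(1)$ gates to each qubit. The same holds for the product.
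\end{proof}

The size is optimal even for preparing states \cite{GIKL24}. The depth is optimal for strong PRUs, even with ancillas, by the light-cone bound of \cite[Section 3]{SML25}.

\section{Discussion and Open Problems}

Our upper bounds assume low-complexity generators. Theorem~\ref{thm:barrier} explains why a black-box argument cannot start from an arbitrary one-way function, but it leaves room for other concrete assumptions. Do linear-size PRUs follow from LWE, or from Learning Parities with Noise with dense matrices? By Theorem~\ref{thm:pru}, it would suffice to build a classical linear-size generator from either one.

The inner function of Section~\ref{sec:borrowed} has a domain of size $n^{O(b)}$, so the security that we prove in Theorem~\ref{thm:main} is only slightly superpolynomial. Can circuits with the same resources be secure against subexponential time? Can any linear-size PRU be secure against time $2^{\Omega(n)}$?

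Finally, our constants are very large, and we have made no attempt to reduce them. It would be interesting to know the least number of two-qubit gates per qubit that suffices, and whether independent random gates on a suitable architecture of bounded degree are already pseudorandom.

\appendix

\section{The Clifford Layers}\label{app:clifford}

We prove Lemma~\ref{lem:clifford}. Label the Pauli operator $X^uZ^v$ by $(u,v)\in\F_2^{2n}$. Conjugation by a Clifford unitary acts on labels as an element of the symplectic group $\Sp$. This group is transitive on $\Omega\coloneqq\F_2^{2n}\setminus\{0\}$.

\begin{fact}[\cite{CLLW16}]\label{fact:mixing}
Suppose that a random Clifford unitary sends each fixed label in $\Omega$ to a uniformly random label in $\Omega$. Then its product with an independent uniformly random Pauli operator is an exact unitary $2$-design.
\end{fact}

We follow \cite{CLLW16} in mixing labels with diagonal Clifford unitaries in two bases, but we use the matrices $M_A$ in place of finite field multiplication. The final passage from approximate to exact mixing is an instance of an idea of Alon and Lovett \cite{AL13}.

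\begin{proof}[Proof of Lemma~\ref{lem:clifford}]
\emph{A light diagonal unitary.}
For $A$ as in Section~\ref{sec:hashing}, let $Q_A(z)$ be $z^{\mathsf T}Az$, evaluated over the integers and reduced modulo $4$. Because $A$ is symmetric,
\[
Q_A(z+z')\equiv Q_A(z)+Q_A(z')+2z^{\mathsf T}Az'\pmod4,
\]
where the sum $z+z'$ is over $\F_2$. Define $V_A\ket x=i^{Q_A(Ex)}\ket x$. The identity shows that $V_AX^uV_A^\dagger$ equals $X^uZ^{M_Au}$ up to phase. So $V_A$ is Clifford, and it acts on labels by $(u,v)\mapsto(u,v+M_Au)$.

For any value $z$ of a borrowed register,
\[
i^{Q_A(Ex)}=i^{Q_A(z+Ex)}\cdot i^{-Q_A(z)}\cdot(-1)^{z\cdot AEx}.
\]
The phases $i^{\pm Q_A(z)}$ are applied by constant-size Clifford circuits on disjoint blocks. For the first factor, add $Ex$ to $z$ before and after applying the phase. For the third factor, conjugate the circuit that adds $AEx$ to $z$ by Hadamard gates on $z$. By Lemma~\ref{lem:closure}, $V_A$ is light.

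\emph{Mixing.}
Partition the qubits into $\lceil3/\alpha\rceil$ nearly equal blocks, so that any two blocks contain at most $\alpha n$ qubits in total. Apply an independent random $V_A$, of the appropriate size, to each pair of blocks. The product acts by $(u,v)\mapsto(u,v+Mu)$, where $M$ is the sum of the individual matrices.

For $u,u'\ne0$, some pair of blocks meets the supports of both. Hence $u'\cdot Mu$ is a uniform bit, by Lemma~\ref{lem:uniform}. It follows that $Mu$ is uniform for every $u\ne0$.

The transition matrix $P_1$ of this random Clifford unitary on $\Omega$ is therefore an orthogonal projection. Its range consists of the functions that do not depend on $v$ when $u\ne0$. Conjugating by Hadamard gates exchanges $u$ and $v$, and gives a second projection $P_2$. Let $J$ project onto the constant functions, and put $N=2^n$.

Take unit vectors $f$ and $g$ in the ranges of $P_1-J$ and $P_2-J$, respectively. Write $f(u,v)=f_1(u)$ for $u\ne0$, and $f(0,v)=f_0(v)$. Likewise, write $g(u,v)=g_1(v)$ for $v\ne0$, and $g(u,0)=g_0(u)$. Then
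\[
\norm{f_0},\norm{g_0}\le1,\qquad\norm{f_1},\norm{g_1}\le N^{-1/2}.
\]
Since $f$ sums to zero, $\abs{\sum f_1}=\abs{\sum f_0}/N\le N^{-1/2}$, and the same bound holds for $g_1$. Thus
\[
\abs{\langle f,g\rangle}\le\Bigl|\sum f_1\Bigr|\,\Bigl|\sum g_1\Bigr|+\abs{\langle f_1,g_0\rangle}+\abs{\langle f_0,g_1\rangle}\le3N^{-1/2}.
\]
This gives $\norm{P_1P_2-J}=\norm{(P_1-J)(P_2-J)}\le3N^{-1/2}$.

Define $\mathcal C_{n,\alpha}$ by alternating these two random Clifford unitaries twelve times, with fresh randomness each time, and then applying a uniformly random Pauli operator. It has the required form. Its transition matrix is within $\eta\coloneqq3^{12}N^{-6}$ of $J$ in operator norm.

\emph{A nearby exact design.}
Let $\nu$ be the induced distribution on $\Sp$. Let $\mathcal I$ be the set of inequivalent nontrivial irreducible unitary representations that occur in the permutation representation on $\Omega$. For $\rho\in\mathcal I$ of dimension $d_\rho$, the matrix $\widehat\nu(\rho)\coloneqq\E_{s\sim\nu}\rho(s)$ has norm at most $\eta$. Define
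\[
\phi(s)=\sum_{\rho\in\mathcal I}d_\rho\,\tr\bigl(\widehat\nu(\rho)\rho(s)^\dagger\bigr).
\]
This function is real, because $\mathcal I$ is closed under complex conjugation. It satisfies
\[
\abs{\phi(s)}\le\eta\sum_{\rho\in\mathcal I}d_\rho^2\le\eta N^4\eqqcolon\theta.
\]
By Schur orthogonality, for uniform $s$ we have $\E\phi(s)=0$, and $\E\phi(s)\rho(s)=\widehat\nu(\rho)$ for all $\rho\in\mathcal I$. Hence
\[
\nu'(s)\coloneqq\frac1{1+\theta}\Bigl(\nu(s)+\frac{\theta-\phi(s)}{\abs{\Sp}}\Bigr)
\]
is a probability distribution with $\widehat{\nu'}(\rho)=0$ for all $\rho\in\mathcal I$. By transitivity, its transition matrix on $\Omega$ is exactly $J$. Since $\nu'\ge\nu/(1+\theta)$, its total variation distance from $\nu$ is at most $\theta=O(4^{-n})$.

Finally, the random Pauli operator makes a sample from $\mathcal C_{n,\alpha}$ uniform, up to phase, among the Clifford unitaries with a given action on labels. Lifting $\nu'$ in the same way preserves the total variation distance, and it gives an exact $2$-design by Fact~\ref{fact:mixing}.
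\end{proof}

\end{document}
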